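\documentclass[a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propos}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{Sign Patterns of Information Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines all the patterns of signs and zeros that can be taken by the multivariate mutual informations $I_S$, $|S|\geq 2$, of $n$ finite random variables. There is a single rule: if $(-1)^{|S|}I_S<0$, then every pair in $S$ lies in a subset $U$ of $S$ with $(-1)^{|U|}I_U>0$. This completes the independence criterion of Baudot, Tapia, Bennequin and Goaillard and the examples of Te Sun Han. We then ask how many values the variables need in order to show a given pattern. Binary variables realize every pattern in which all pairs are dependent, and hence almost every possible pattern as $n\to\infty$. If only the zeros are prescribed, the worst case needs between $n$ and $2n-2$ values. If signs and zeros are prescribed together, the worst case needs $2^{n+O(\log n)}$ values; we prove both the lower and the upper bound. Thus the functions $I_S$, which are analytically independent on all nontrivial alphabets, obey additional sign rules until the alphabets are exponentially large.
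\end{abstract}

\tableofcontents

\section{Introduction}

This article concerns the \emph{information landscape} of random variables $X_1,\dots,X_n$ with values in finite sets, called their alphabets. The landscape attaches to every subset $S=\{i_1,\dots,i_k\}$ of $[n]=\{1,\dots,n\}$ the mutual information $I_S=I_k(X_{i_1};\dots;X_{i_k})$. In the method of Baudot, Tapia, Bennequin and Goaillard \cite{BTBG}, much of its meaning is carried by signs: positive values are read as co-variation, negative values as synergy, and zeros as a form of independence. Their analysis of gene expression uses $n=21$ variables, each discretized into $9$ values. We ask which patterns of signs and zeros can occur, and how the answer depends on the size of the alphabets.

The functions $I_k$ go back to McGill \cite{McGill} and Hu Kuo Ting \cite{Hu}. Their negativity for $k\geq 3$ was related to frustration by Matsuda \cite{Matsuda} and to synergy in neural codes by Brenner and colleagues \cite{Brenner}. Te Sun Han \cite{Han75,Han78} studied the relations between them; as recalled in \cite{BTBG}, he showed that any one of the $I_S$, $|S|\geq2$, can be nonzero while all the others vanish. Two further results are proved in \cite{BTBG}. The variables are independent exactly when all these $I_S$ vanish (Theorem 2.2 there). On alphabets of size at least two, the $I_S$ are analytically independent functions of the law (Theorem 2.4 there). The first result describes one pattern. The second is local, and does not say which patterns are reached.

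Signs have also been studied in restricted settings. Yeung, Al-Bashabsheh, Chen, Chen and Moulin \cite{MRF} found the graphs whose Markov random fields always have a nonnegative information diagram. Down and Mediano \cite{DM} studied when one mutual information keeps its sign as the law varies and the partitions stay fixed. We know of no earlier classification of the joint patterns, and there was reason to expect a complicated answer. The two equations $I_{\{1,2\}}=I_{\{1,2,3\}}=0$ already imply an inequality that does not follow from those of Shannon \cite{ZY}, and implication between conditional independence statements is undecidable \cite{Li}.

We first show that the answer is simple. A pattern occurs if and only if it satisfies one covering condition, which comes from the positivity of conditional mutual information (Theorem \ref{thm:criterion}). We call such patterns \emph{admissible}. The same condition classifies the signs of the atoms of information diagrams.

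Second, we bound the number of values per variable that is needed in the worst case:
\begin{center}
\begin{tabular}{lll}
\hline
What is prescribed & Values needed & \\
\hline
signs and zeros, with all pairs dependent & $2$ & Theorem \ref{thm:binary}\\
the set of zeros only & between $n$ and $2n-2$ & Theorem \ref{thm:zeros}\\
an arbitrary admissible pattern & $2^{n+O(\log n)}$ & Theorem \ref{thm:exp}\\
\hline
\end{tabular}
\end{center}
The first line is a global counterpart of the analytic independence of \cite{BTBG}. The last line shows how far such a statement can be pushed: once independent pairs are allowed, some admissible patterns force a variable to take almost $2^n$ values. Two analytic constructions are postponed to Section \ref{sec:methods}, and an appendix treats Markov random fields.

\section{Results}

\subsection{Entropy and information functions}

Throughout, $n\geq2$, all variables take finitely many values, and $\log$ is the natural logarithm. A \emph{face} is a subset of $[n]$ with at least two elements. For $T\subseteq[n]$, let $P_T$ and $H_T$ be the law and the entropy of $X_T=(X_i)_{i\in T}$. The mutual information of a face $S$, and the version of it with alternating sign, are
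\[
I_S=\sum_{T\subseteq S}(-1)^{|T|-1}H_T,\qquad J_S=(-1)^{|S|}I_S .
\]
By M\"obius inversion, the $J_S$ are the unique numbers such that the total correlations satisfy
\begin{equation}\label{eq:G}
G_T:=\sum_{i\in T}H(X_i)-H_T=\sum_{\text{faces }S\subseteq T}J_S\qquad(T\subseteq[n]).
\end{equation}
Recall that $G_T$ is the Kullback--Leibler divergence $D(P_T\,\|\,\bigotimes_{i\in T}P_i)$. Similarly, the atoms $\eta_S$ of the information diagram \cite{Hu,Yeung,BTBG}, indexed by the nonempty subsets of $[n]$, are the unique numbers such that
\begin{equation}\label{eq:eta}
H_T=\sum_{S\cap T\neq\emptyset}\eta_S\qquad(T\subseteq[n]).
\end{equation}
For distinct $i,j\in S$, taking second differences in \eqref{eq:G} and \eqref{eq:eta} gives
\begin{equation}\label{eq:shannon}
\sum_{\{i,j\}\subseteq U\subseteq S}J_U=I(X_i;X_j|X_{S\setminus\{i,j\}})\geq0,
\qquad
\sum_{\{i,j\}\subseteq U\subseteq S}\eta_U=I(X_i;X_j|X_{[n]\setminus S})\geq0 .
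\end{equation}
This is the classical expression of submodularity in M\"obius coordinates \cite{CJ}.

A family of variables indexed by a face is always completed by constants on the other indices. Two standard examples will be used. The \emph{parity law} on a face $U$ consists of uniform bits conditioned to have even sum; it has $J_U=\log2$ and all other $J_S=0$. The \emph{common bit} on $U$ gives the same uniform bit to all indices of $U$; it has $\eta_U=\log2$ and all other atoms zero. If independent families $X^1,\dots,X^r$ are \emph{juxtaposed}, by setting $X_v=(X^1_v,\dots,X^r_v)$, then the $J_S$ add, and so do the $\eta_S$.

\subsection{The sign criterion}

\begin{defin}
A \emph{pattern} is a map $\sigma$ from the faces to $\{-,0,+\}$. A law \emph{realizes} $\sigma$ if $J_S$ has sign $\sigma(S)$ for every face $S$. The pattern is \emph{admissible} if, whenever $\sigma(S)=-$, every pair of elements of $S$ lies in a face $U\subseteq S$ with $\sigma(U)=+$.
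\end{defin}

Note that $\sigma$ records the sign of $J_S$. On a triple, the sign $+$ therefore means synergy, $I_3<0$. For $n=3$, admissibility says that the $I_2$ are nonnegative, and that $I_3>0$ requires all three to be positive.

\begin{thm}\label{thm:criterion}
For a pattern $\sigma$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\sigma$ is admissible;
\item[(b)] $\sigma$ is realized by some finite random variables;
\item[(c)] there are finite random variables for which $\eta_S$ has sign $\sigma(S)$ on every face $S$.
\end{enumerate}
\end{thm}

A \emph{cover} of a face $S$ is a family $\U$ of faces strictly contained in $S$, none containing another, such that every pair in $S$ lies in a member of $\U$. The \emph{star} of $v\in S$ is $\U_v=\{U\in\U:v\in U\}$. The property that we use is that \emph{any two stars intersect}. If $\sigma$ is admissible and $\sigma(S)=-$, then $S$ has a cover by at most $\binom n2$ faces of sign $+$: choose one face for each pair, and keep the maximal ones.

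\begin{lemma}\label{lem:linear}
Let $\U$ be a cover of $S$. There is a law with $J_S=-\log2$, with $J_U=\log 2$ for $U\in\U$, and with all other $J_T=0$. The same statement holds with $\eta$ in place of $J$.
\end{lemma}

\begin{proof}
For $v\in S$, let $W_v$ be the space of vectors $x_v=(x_{v,U})_{U\in\U_v}$ over $\mathbb F_2$ with coordinate sum zero. Let $X$ be uniform on
\[
C=\Big\{x\in\prod_{v\in S}W_v:\ \sum_{v\in U}x_{v,U}=0\text{ for all }U\in\U\Big\}.
\]
For $T\subseteq S$ we have $H_T=(\sum_{v\in T}\dim W_v-d_T)\log2$, where $d_T$ is the dimension of the space of linear forms on $\prod_v W_v$ that vanish on $C$ and depend only on $x_T$.

The forms vanishing on $C$ are the $\ell_c(x)=\sum_Uc_U\sum_{v\in U}x_{v,U}$, with $c\in\mathbb F_2^{\U}$. The form $\ell_c$ is independent of $x_v$ exactly when $c$ is constant on $\U_v$. Since stars intersect, $\ell_c=0$ exactly when $c$ is constant. For the same reason, if $T\neq S$, then $\ell_c$ depends only on $x_T$ exactly when $c$ is constant on the nonempty family $\{U\in\U:U\not\subseteq T\}$. Hence
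\[
d_T=\#\{U\in\U:U\subseteq T\}\quad(T\subsetneq S),\qquad d_S=|\U|-1 .
\]
In particular $d_{\{v\}}=0$, so $G_T=d_T\log2$, and \eqref{eq:G} gives the first statement.

For the second, take $c$ uniform in $\mathbb F_2^{\U}$ and let $X_v$ be the restriction of $c$ to $\U_v$, modulo constants. For nonempty $T\subseteq S$, the kernel of $c\mapsto X_T$ consists of the $c$ that are constant on the members of $\U$ meeting $T$. So $H_T=(\#\{U\in\U:U\cap T\neq\emptyset\}-1)\log2$, and we conclude by \eqref{eq:eta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
A nonnegative sum with a negative term has a positive term. By \eqref{eq:shannon}, each of (b) and (c) therefore implies (a).

Let $\sigma$ be admissible. Take the parity law on every face of sign $+$. On every face of sign $-$, take the first law of Lemma \ref{lem:linear}, for a cover by faces of sign $+$. Juxtapose all these laws. A face of sign $+$ receives at least one contribution, and all its contributions are positive. A face of sign $-$ receives one contribution, which is negative. A face of sign $0$ receives none. This proves (b). Common bits and the second law of the lemma prove (c) in the same way.
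\end{proof}

The independence criterion of \cite{BTBG} treats the case where all the $I_S$ vanish. We can now say what any partial set of these equations implies about the sign of another face.

\begin{corol}
Let $\mathcal Z$ be a family of faces, let $T\notin\mathcal Z$ be a face, and consider the laws such that $I_S=0$ for all $S\in\mathcal Z$. Some of them have $J_T>0$. All of them have $J_T\geq0$ if and only if there is a pair $\{i,j\}\subseteq T$ such that every $U$ with $\{i,j\}\subseteq U\subsetneq T$ belongs to $\mathcal Z$.
\end{corol}

\begin{proof}
The parity law on $T$ has $J_T>0$. If such a pair exists, then $J_T\geq 0$ by \eqref{eq:shannon}. Otherwise, the pattern equal to $0$ on $\mathcal Z$, to $-$ on $T$ and to $+$ elsewhere is admissible.
\end{proof}

\begin{remark}
The necessity of admissibility used only Shannon's inequalities. So no other information inequality, conditional or not, excludes a pattern. Moreover, the laws constructed above are uniform on finite vector spaces, so every admissible pattern occurs for the empirical law of some finite population.
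\end{remark}

\subsection{Binary variables}

The preceding construction uses very large alphabets. For most patterns they are not needed.

\begin{thm}\label{thm:binary}
Every pattern that has sign $+$ on all pairs is realized by a strictly positive law of $n$ binary variables. As $n\to\infty$, these patterns form a proportion $1-o(1)$ of the admissible patterns.
\end{thm}

The proof rests on the following lemma, established in Section \ref{sec:rare}.

\begin{lemma}\label{lem:rare}
There is a continuous family of strictly positive laws on $\{0,1\}^n$, with one parameter $\psi_U\in[1,e^2]$ for each face $U$ of size at least three, such that:
\begin{enumerate}
\item[(i)] the marginal on $S$ depends only on the $\psi_U$ with $U\subseteq S$;
\item[(ii)] $J_S>0$ whenever $|S|=2$;
\item[(iii)] for $|S|\geq3$, whatever the other parameters, $J_S<0$ if $\psi_S=1$, and $J_S>0$ if $\psi_S=e^2$.
\end{enumerate}
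\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
Choose the $\psi_S$ in order of increasing $|S|$. By (iii) and the intermediate value theorem, $\psi_S$ can be chosen so that $J_S$ is negative, zero or positive, as required. By (i), later choices do not change $J_S$. The pairs are settled by (ii).

Let $R$ be the number of faces of size at least three. We have just realized $3^R$ patterns. In an admissible pattern, no pair has sign $-$, and no triple containing a pair of sign $0$ has sign $-$. If $b$ pairs have sign $0$, there are at least $b(n-2)/3$ such triples. Summing over the set of pairs of sign $0$, the number of admissible patterns is at most
\[
3^R\Big(1+(2/3)^{(n-2)/3}\Big)^{\binom n2}=(1+o(1))\,3^R. \qedhere
\]
\end{proof}

\subsection{Prescribed zeros}

Let $N_0(n)$ be the least $N$ such that every family of faces is equal to $\{S:I_S=0\}$ for some variables with at most $N$ values each. Han's examples are the families that omit one face. Juxtaposing parity laws gives all families, on alphabets of doubly exponential size. The true order is linear.

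\begin{thm}\label{thm:zeros}
We have $n\leq N_0(n)\leq 2n-2$. Moreover, for any numbers $t_S$ with $0\leq t_S\leq(n-1)^{-|S|}\log2$, there are variables with $2n-2$ values such that $J_S=t_S$ for every face $S$.
\end{thm}

The lower bound comes from the fact that a small alphabet forces synergy. For $m=2$, the next proposition is the familiar weak transitivity property of binary variables \cite{Pearl}.

\begin{propos}\label{prop:star}
Let $X_1,\dots,X_m$ be pairwise independent, and suppose that none of them is independent of $Y$. If $Y$ takes at most $m$ values, then $I_3(X_i;X_j;Y)<0$ for some $i\neq j$.
\end{propos}

\begin{proof}
We have $I_3(X_i;X_j;Y)=-I(X_i;X_j|Y)\leq0$. Suppose that all these numbers vanish. Choose functions $\phi_i(X_i)$ of mean zero such that $a_i=\E[\phi_i|Y]$ is not zero. For $i\neq j$, conditional independence and then independence give $\E[a_ia_j]=\E[\phi_i\phi_j]=0$. Thus $1,a_1,\dots,a_m$ are nonzero orthogonal functions of $Y$, which must take at least $m+1$ values.
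\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeros}]
If the only nonzero informations are the $I_{\{i,n\}}$, $i<n$, then $X_n$ takes at least $n$ values, by Proposition \ref{prop:star}. It remains to prove the last assertion, which implies the upper bound.

We take $X_v=(\pi(v),b_v)$, with a pointer $\pi(v)\in[n]\setminus\{v\}$ and a sign $b_v\in\{-1,1\}$. The pointers are independent and uniform. Call a face $S=\{s_1<\dots<s_k\}$ \emph{active} if
\[
\pi(s_1)=s_2,\quad\dots,\quad\pi(s_{k-1})=s_k,\quad\pi(s_k)=s_1 .
\]
This event has probability $(n-1)^{-|S|}$. Distinct active faces are distinct cycles of the map $\pi$, so they are disjoint.

Let $h$ be the binary entropy, and choose $p_S$ with $\log2-h(p_S)=(n-1)^{|S|}t_S$. Given $\pi$, draw the signs independently on the different active faces. On an active face $S$, their product equals $1$ with probability $p_S$, and they are uniform given their product. The remaining signs are independent and uniform.

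Any proper subfamily of the signs of an active face is uniform. Hence the law of $b_T$ given $\pi$ depends only on the active faces contained in $T$, and these can be read from the pointers of $T$. It follows that
\[
H_T=|T|\log(2n-2)-\sum_{\text{faces }S\subseteq T}(n-1)^{-|S|}\big(\log2-h(p_S)\big).
\]
By \eqref{eq:G}, $J_S=t_S$ for all $S$.
\end{proof}

\subsection{Patterns that need exponential alphabets}

Let $N_\pm(n)$ be the least $N$ such that every admissible pattern is realized by variables with at most $N$ values each.

\begin{thm}\label{thm:exp}
For $n\geq5$,
\[
\frac{2^n}{6\,n^{3/2}\log_2(3n)}\ \leq\ N_\pm(n)\ \leq\ n^4\,2^{n}.
\]
\end{thm}

We begin with the lower bound. Put $m=n-1$ and fix $k$ with $2\leq k\leq m$. For any family $\F$ of $k$-element subsets of $[m]$, define a pattern by
\[
\sigma_\F(\{i,n\})=+\quad(i\in[m]),\qquad
\sigma_\F(F)=+,\quad\sigma_\F(F\cup\{n\})=-\quad(F\in\F),
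\]
and $\sigma_\F=0$ on all other faces. It is admissible, since every pair in $F\cup\{n\}$ lies in $F$ or is of the form $\{i,n\}$. The next lemma shows that the whole family $\F$ must be encoded in the joint laws of the $m$ pairs $(X_i,X_n)$.

\begin{lemma}\label{lem:encode}
Suppose that a law has the signs $\sigma_\F$ on all faces of size at most $k+1$, and that $X_n$ takes its values in $[q]$. Then there is a real $m\times q$ matrix $a$ such that, for every $k$-element subset $T$ of $[m]$,
\begin{equation}\label{eq:Phi}
\Phi_T(a):=\sum_{y=1}^q\ \prod_{i\in T}a_{i,y}\neq0\quad\Longleftrightarrow\quad T\in\F .
\end{equation}
\end{lemma}

\begin{proof}
Discard the values of $X_n$ of probability zero; they will give zero columns of $a$. Let
\[
Q(x_1,\dots,x_m,y)=P_n(y)\prod_{i=1}^mP(x_i|y).
\]
This law has the same one-variable marginals as $P$. For $T\subseteq[m]$, formula \eqref{eq:G} gives
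\begin{align*}
D(P_{T\cup\{n\}}\|Q_{T\cup\{n\}})&=\sum_{i\in T}H(X_i|X_n)-H(X_T|X_n)\\
&=G_{T\cup\{n\}}-\sum_{i\in T}J_{\{i,n\}}
=G_T+\sum_{\text{faces }U\subseteq T}J_{U\cup\{n\}} .
\end{align*}
If $|T|\leq k$ and $T\notin\F$, then $G_T$ and the last sum both vanish. So $Q_T=P_T$, and this is a product law. If $T\in\F$, the last sum equals $J_{T\cup\{n\}}<0$. Since marginalization does not increase the divergence,
\[
D(P_T\|Q_T)<G_T=D\Big(P_T\,\Big\|\,\bigotimes_{i\in T}P_i\Big).
\]
In this case $Q_T$ is not a product law, although all its proper marginals are.

Let $\phi=(\phi_1,\dots,\phi_m)$ range over the real vector space of families of functions $\phi_i(X_i)$ of mean zero. For $|T|=k$, consider the polynomial $\Lambda_T(\phi)=\E_Q\prod_{i\in T}\phi_i$. It is identically zero if $T\notin\F$. It is not identically zero if $T\in\F$. Indeed, if it were, then writing arbitrary functions of the $X_i$ as constants plus functions of mean zero, and expanding their product, would show that $Q_T$ is a product law.

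Finitely many nonzero real polynomials are simultaneously nonzero at some point. Choose such a point $\phi$ for the $\Lambda_T$, $T\in\F$, and put $a_{i,y}=P_n(y)^{1/k}\,\E[\phi_i|X_n=y]$. Then $\Phi_T(a)=\Lambda_T(\phi)$ for all $T$ of size $k$.
\end{proof}

\begin{propos}\label{prop:lower}
For $2\leq k\leq n-1$ there is a family $\F$ with the following property. In every law that has the signs $\sigma_\F$ on the faces of size at most $k+1$, the number of values of $X_n$ is at least
\[
\frac{\binom{n-1}{k}}{2(n-1)\log_2(6k)},
\]
however large the other alphabets are.
\end{propos}

\begin{proof}
We use the argument of R\'onyai, Babai and Ganapathy \cite{RBG} for counting zero patterns of polynomials. Put $M=\binom mk$. Suppose that $q$ values of $X_n$ suffice for each of the $2^M$ families, and let $a^{\F}$ be the matrix given by Lemma \ref{lem:encode}. The polynomial $\prod_{T\in\F}\Phi_T$ is nonzero at $a^{\F'}$ exactly when $\F\subseteq\F'$. By triangularity, these $2^M$ polynomials are linearly independent. They have degree at most $kM$ in $v=mq$ variables. With $x=M/v$, we obtain
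\[
2^M\leq\binom{kM+v}{v}\leq\big(e(kx+1)\big)^v .
\]
Since $x+1\leq2\cdot2^{x/2}$, this gives $2^x\leq ek(x+1)\leq6k\,2^{x/2}$. Hence $x\leq2\log_2(6k)$, which is the stated bound on $q=M/(mx)$.
\end{proof}

\begin{remark}
An explicit family gives half of the exponent. Let $n=2k+1$ and identify $[m]$ with two copies of $[k]$. For $A,B\subseteq[k]$ of size $\lfloor k/2\rfloor$, let $T(A,B)$ consist of $A$ in the first copy and the complement of $B$ in the second. Let $\F$ consist of the sets $T(A,A)$. By \eqref{eq:Phi}, the matrix $(\Phi_{T(A,B)}(a))_{A,B}$ is diagonal and invertible, and it is a sum of $q$ matrices of rank at most one. Therefore $q\geq\binom{k}{\lfloor k/2\rfloor}=2^{n/2-O(\log n)}$.
\end{remark}

For the upper bound, the proof of Theorem \ref{thm:criterion} must be improved in two places. Juxtaposition multiplies the sizes of the alphabets, and the alphabets of Lemma \ref{lem:linear} are exponential in the sizes of the stars. The next two lemmas remove these losses.

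\begin{lemma}\label{lem:sum}
Let $X^1,\dots,X^r$ be families of $n$ variables, each variable having at most $q$ values. There are $n$ variables with at most $rq$ values each such that
$J_S=r^{-|S|}\sum_{\alpha=1}^rJ_S(X^\alpha)$ for every face $S$.
\end{lemma}

\begin{proof}
Take the families independent. Independently of them, choose independent uniform labels $\ell_1,\dots,\ell_n\in[r]$, and put $X_v=(\ell_v,X_v^{\ell_v})$. With $T_\alpha=\{v\in T:\ell_v=\alpha\}$, conditioning on the labels and using \eqref{eq:G} gives
\[
H_T=|T|\log r+\sum_\alpha\E\Big[\sum_{v\in T_\alpha}H(X^\alpha_v)-\sum_{\text{faces }S\subseteq T_\alpha}J_S(X^\alpha)\Big].
\]
A subset $S$ of $T$ lies in $T_\alpha$ with probability $r^{-|S|}$. The result follows from \eqref{eq:G}.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\U$ be a cover of $S$. There are variables with at most $(|\U|+1)^2$ values each such that $J_S<0$, $J_U\geq0$ for $U\in\U$, and all other $J_T=0$.
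\end{lemma}

This lemma is proved in Section \ref{sec:small}.

\begin{proof}[Proof of Theorem \ref{thm:exp}]
For the lower bound, apply Proposition \ref{prop:lower} with $k=\lfloor(n-1)/2\rfloor\geq 2$. Use $\binom{n-1}{k}\geq2^{n-1}/\sqrt{2n}$, $6k\leq3n$ and $4\sqrt2<6$.

For the upper bound, let $\sigma$ be admissible and not identically zero. Take the parity law on each face of sign $+$. On each face of sign $-$, take the law of Lemma \ref{lem:small} for a cover by at most $\binom n2$ faces of sign $+$. This gives at most $2^n$ laws, on alphabets of size at most $(\binom n2+1)^2\leq n^4$. As in the proof of Theorem \ref{thm:criterion}, the sum of their $J_S$ has sign $\sigma(S)$. Lemma \ref{lem:sum} combines them on alphabets of size at most $n^42^n$.
\end{proof}

\section{Discussion}

When the alphabets are unrestricted, Theorem \ref{thm:criterion} decides every implication between sign conditions on the $I_S$: such an implication holds exactly when it holds for all admissible patterns. If all pairs are dependent, the signs in degree three and above do not constrain one another at all, even for binary variables. In that case, knowing the signs on all the other faces never determines whether a given module of three or more variables has positive or negative information.

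Independent pairs change the situation, and the discretization then imposes rules of its own. Consider the parameters $n=21$ and $N=9$ of \cite{BTBG}. By Proposition \ref{prop:star}, a variable that depends on each of nine pairwise independent variables must form a synergistic triple with two of them. This conclusion is due to the graining, since by Theorem \ref{thm:zeros} it fails on larger alphabets. By Proposition \ref{prop:lower} with $k=10$, some admissible patterns on $21$ variables require a variable with more than $700$ values.

These results concern exact laws. The nonzero informations in our small-alphabet constructions can be very small, and we make no claim that they are detectable from a sample of realistic size. The lower bounds use exact zeros, as they must by Theorem \ref{thm:binary}. We have not determined the constant in $N_0(n)$ or the polynomial factor in $N_\pm(n)$. Our alphabet bounds are for the $I_S$; the corresponding question for the atoms $\eta_S$ is left open.

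\section{Material and Methods}\label{sec:methods}

Both constructions use variables that rarely leave a ground state. They borrow from the theory of fluids the product form of Kirkwood \cite{Kirkwood} and the expansion of the entropy in correlation functions of Nettleton and Green \cite{NG}. All the estimates that we need are proved below.

\subsection{Binary variables at low density: proof of Lemma \ref{lem:rare}}\label{sec:rare}

Let $L\geq e^2$ be a number depending only on $n$, to be fixed later. Put $\psi_U=L$ for every pair $U$, and
\[
w_A=\prod_{\text{faces }U\subseteq A}\psi_U\geq1\qquad(A\subseteq[n]).
\]
For $\delta=(\delta_1,\dots,\delta_n)$ write $\delta^A=\prod_{i\in A}\delta_i$. We prescribe the probability $\delta^Bw_B$ for the event that $X_i=1$ for all $i\in B$. By inclusion and exclusion, the probability that $\{i\in T:X_i=1\}=A$ is then
\begin{equation}\label{eq:atoms}
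P_T(A)=\sum_{A\subseteq B\subseteq T}(-1)^{|B\setminus A|}\delta^Bw_B=\delta^Aw_A(1+u_{A,T}),
\end{equation}
where
\[
u_{A,T}=\sum_{\emptyset\neq C\subseteq T\setminus A}(-1)^{|C|}\delta^C\,\frac{w_{A\cup C}}{w_A}.
\]
There is $\delta_0>0$, depending only on $n$ and $L$, such that $|u_{A,T}|\leq1/2$ whenever all $|\delta_i|\leq\delta_0$. For positive $\delta_i$ in this range, \eqref{eq:atoms} defines a strictly positive law and its marginals. The law depends continuously on $\psi$ and satisfies (i).

Since $X_i=1$ with probability $\delta_i$, the terms $\delta_i\log\delta_i$ cancel in the total correlation:
\begin{equation}\label{eq:Gexp}
G_T=\sum_{A\subseteq T}P_T(A)\log w_A+\sum_{A\subseteq T}\delta^Aw_A(1+u_{A,T})\log(1+u_{A,T})-\sum_{i\in T}(1-\delta_i)\log(1-\delta_i).
\end{equation}
This expression is holomorphic on the polydisc $|\delta_i|<\delta_0$, and bounded there uniformly in $\psi$. Setting $\delta_i=0$ turns $G_T$ into $G_{T\setminus\{i\}}$. Therefore $J_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}G_T$ vanishes when $\delta_i=0$ for some $i\in S$. By Cauchy's estimates,
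\begin{equation}\label{eq:Jexp}
J_S=\delta^S\big(c_S+O(\max_i|\delta_i|)\big)
\end{equation}
uniformly in $\psi$. Here $c_S$ is the coefficient of the monomial $\delta^S$ in $G_S$, since the other $G_T$ do not involve all the $\delta_i$, $i\in S$.

We compute $c_S$ from \eqref{eq:Gexp}. The third sum does not contribute, as $|S|\geq2$. The first contributes
\[
w_S\sum_{A\subseteq S}(-1)^{|S\setminus A|}\log w_A=w_S\log\psi_S .
\]
In the second, expand $(1+u)\log(1+u)=u+\sum_{j\geq2}(-u)^j/(j(j-1))$. The linear term contributes $w_S\sum_{A\subsetneq S}(-1)^{|S\setminus A|}=-w_S$. Each remaining contribution is indexed by a set $A$ and an ordered partition $C_1,\dots,C_j$ of $S\setminus A$ into $j\geq2$ nonempty parts. Its absolute value is at most
\[
w_A\prod_{t=1}^j\frac{w_{A\cup C_t}}{w_A}.
\]
This is the product of the $\psi_U$ over the faces $U$ contained in some $A\cup C_t$, each counted once. It omits every pair that meets both $C_1$ and $C_2$, so it is at most $w_S/L$. The number of these contributions is at most a constant $B_n$. Fixing $L=\max(e^2,2B_n)$, we obtain
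\[
\Big|\frac{c_S}{w_S}-(\log\psi_S-1)\Big|\leq\frac12 .
\]
Thus $c_S\leq-1/2$ if $\psi_S=1$, and $c_S\geq1/2$ if $\psi_S\geq e^2$; the latter case includes the pairs. Fix all $\delta_i$ equal to a sufficiently small positive number. Then \eqref{eq:Jexp} gives (ii) and (iii). \qed

\subsection{Functions with a single nonzero mixed moment}

Chen and Moitra \cite{CM} constructed $d$ functions on $O(d^2)$ points whose proper subproducts have mean zero, while the full product does not. Their purpose was a lower bound for learning mixtures of product laws. We need only a weighted version of their result, for which we give a short proof.

\begin{lemma}\label{lem:moments}
For every $d\geq1$ there are a set $E$ with $|E|\leq d(d+1)$, a strictly positive probability $\nu$ on $E$, and functions $g_1,\dots,g_d:E\to[-\frac12,\frac12]$ such that
\[
\E_\nu\prod_{i\in A}g_i=0\quad(\emptyset\neq A\subsetneq[d]),\qquad\E_\nu\prod_{i=1}^dg_i>0 .
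\]
\end{lemma}

\begin{proof}
It suffices to write $C+t_1\cdots t_d$, for some constant $C$, as a positive combination of at most $d(d+1)$ polynomials $\prod_i(1+a_it_i)$ with $|a_i|\leq\frac12$. The terms are then the points of $E$, the normalized coefficients give $\nu$, and $g_i=a_i$.

Choose distinct $z_0,\dots,z_d$ in $[-\frac12,\frac12]$. The Vandermonde system gives real numbers $\lambda_l$ such that $\sum_l\lambda_lz_l^j$ is $0$ for $0\leq j<d$ and $1$ for $j=d$. Thus
\[
t_1\cdots t_d=\sum_{l=0}^d\lambda_l\prod_{i=1}^d(1+z_lt_i).
\]
Up to an additive constant, each term with $\lambda_l<0$ can be replaced by $d$ terms with positive coefficients, by the telescoping identity
\[
2^d-\prod_{i=1}^d(1+zt_i)=\sum_{j=1}^d2^{d-j}(1-zt_j)\prod_{i<j}(1+zt_i). \qedhere
\]
\end{proof}

\subsection{One negative face on a small alphabet: proof of Lemma \ref{lem:small}}\label{sec:small}

Put $s=|S|$. For each $v\in S$, apply Lemma \ref{lem:moments} with the star $\U_v$ as index set. We get a set $E_v$, a probability $\nu_v$ and functions $g_{v,U}$, $U\in\U_v$, whose full product has mean $\gamma_v>0$. Add to $E_v$ a ground state $*$, on which all $g_{v,U}$ vanish. The alphabet now has at most $(|\U|+1)^2$ letters. For small $\delta>0$, put
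\[
\mu_v=(1-\delta)\mathbf 1_*+\delta\nu_v,\qquad f_U(x)=\prod_{v\in U}g_{v,U}(x_v),
\]
and, for $T\subseteq S$, define the positive function
\[
K_T(x_T)=\prod_{v\in T}\mu_v(x_v)\prod_{U\in\U,\ U\subseteq T}\big(1+f_U(x)\big).
\]
We shall construct a law whose proper marginals are exactly the $K_T$. The negativity of $J_S$ will come from the fact that $K_S$ has mass greater than one. Constants below do not depend on $\delta$.

\paragraph{The mass of $K_S$.} Expanding the product gives
\[
K_S(x)=\sum_{\V\subseteq\U}\ \prod_{v\in S}\rho_{v,\V}(x_v),\qquad
\rho_{v,\V}=\mu_v\prod_{U\in\V\cap\U_v}g_{v,U}.
\]
The signed measure $\rho_{v,\V}$ has mass $1$ if $\V$ misses $\U_v$, mass $\delta\gamma_v$ if $\V$ contains $\U_v$, and mass $0$ otherwise. Since stars intersect, \emph{a family $\V$ that contains one star meets every star}. A nonempty $\V$ whose term has nonzero mass must contain every star that it meets. It therefore contains all the stars, and equals $\U$. Consequently
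\begin{equation}\label{eq:mass}
\sum_xK_S(x)=1+\gamma\delta^s,\qquad\gamma=\prod_{v\in S}\gamma_v>0 .
\end{equation}

\paragraph{The law.} Put $\tilde\rho_{v,\V}=\rho_{v,\V}-\delta\gamma_v\mathbf 1_*$ if $\V\supseteq\U_v$, and $\tilde\rho_{v,\V}=\rho_{v,\V}$ otherwise. Define
\[
P(x)=\sum_{\V\subseteq\U}\ \prod_{v\in S}\tilde\rho_{v,\V}(x_v).
\]
Now $\tilde\rho_{v,\V}$ has mass zero whenever $\V$ meets $\U_v$. In the marginal on $T\subsetneq S$, the only surviving families $\V$ are therefore those whose members all lie in $T$. Such a family misses a star, so it contains no star, and its term has not been modified. Hence
\begin{equation}\label{eq:marg}
P_T=K_T\qquad(T\subsetneq S).
\end{equation}
The case $T=\emptyset$ says that $P$ has mass one.

If a term has been modified, its family meets every star, so each of its $s$ factors is $O(\delta)$, both before and after the modification. Thus $P(x)-K_S(x)=O(\delta^s)$. If no coordinate of $x$ equals $*$, then $P(x)=K_S(x)$. If some coordinate equals $*$, then $K_S(x)\geq c\,\delta^{s-1}$ for a constant $c>0$. So $P$ is a strictly positive law for small $\delta$, and
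\begin{equation}\label{eq:chi}
\sum_x\frac{(P(x)-K_S(x))^2}{K_S(x)}=O(\delta^{s+1}).
\end{equation}

\paragraph{The informations.} By \eqref{eq:marg}, the variable $X_v$ has law $\mu_v$, and
\[
G_T=\sum_{U\in\U,\ U\subseteq T}\E_P\log(1+f_U)\qquad(T\subsetneq S).
\]
By \eqref{eq:G}, $J_U=\E_P\log(1+f_U)$ for $U\in\U$, and $J_T=0$ for the other faces $T\subsetneq S$. As no member of $\U$ contains another, $J_U=G_U\geq0$. Finally, using $\log t\leq t-1$ and then \eqref{eq:mass} and \eqref{eq:chi},
\begin{align*}
J_S=G_S-\sum_{U\in\U}J_U=\sum_xP(x)\log\frac{P(x)}{K_S(x)}
&\leq\sum_x\frac{(P(x)-K_S(x))^2}{K_S(x)}+\sum_x\big(P(x)-K_S(x)\big)\\
&=-\gamma\delta^s+O(\delta^{s+1}).
\end{align*}
This is negative for small $\delta$. \qed

\appendix

\section{Appendix: Markov random fields}

The variables have the global Markov property for a graph $\Gamma$ on $[n]$ if and only if $\eta_S=0$ whenever the induced graph $\Gamma[S]$ is disconnected; see \cite[Theorem 2]{MRF} and the discussion after it. It is proved in \cite{MRF} that all atoms are always nonnegative exactly when $\Gamma$ is a disjoint union of paths. Theorem \ref{thm:criterion} refines this result, atom by atom.

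\begin{corol}
An atom $\eta_S$ is negative for some Markov random field on $\Gamma$ if and only if $\Gamma[S]$ is connected and is not a path. There is a single Markov random field on $\Gamma$ for which all these atoms are negative.
\end{corol}

\begin{proof}
Atoms of singletons are conditional entropies, so they are nonnegative. If $\Gamma[S]$ is a path with distinct ends $i,j$, no proper connected subset of $S$ contains both ends, and $\eta_S\geq0$ by \eqref{eq:shannon}.

Conversely, give the sign $+$ to the faces that induce paths, the sign $-$ to the other connected faces, and the sign $0$ to the disconnected faces. Two vertices of a connected face $S$ are joined by a shortest path in $\Gamma[S]$, and such a path is induced. The pattern is therefore admissible, and Theorem \ref{thm:criterion}(c) applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BTBG} P. Baudot, M. Tapia, D. Bennequin and J.-M. Goaillard. Topological information data analysis. \emph{Entropy} 21 (2019), 869. Theorem numbers refer to arXiv:1907.04242.

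\bibitem{Brenner} N. Brenner, S. P. Strong, R. Koberle, W. Bialek and R. R. de Ruyter van Steveninck. Synergy in a neural code. \emph{Neural Computation} 12 (2000), 1531--1552.

\bibitem{CJ} A. Chateauneuf and J.-Y. Jaffray. Some characterizations of lower probabilities and other monotone capacities through the use of M\"obius inversion. \emph{Mathematical Social Sciences} 17 (1989), 263--283.

\bibitem{CM} S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. \emph{Proceedings of STOC} (2019). arXiv:1803.06521.

\bibitem{DM} K. J. A. Down and P. A. M. Mediano. Algebraic representations of entropy and fixed-parity information quantities. arXiv:2409.04845 (2024).

\bibitem{Han75} T. S. Han. Linear dependence structure of the entropy space. \emph{Information and Control} 29 (1975), 337--368.

\bibitem{Han78} T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control} 36 (1978), 133--156.

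\bibitem{Hu} Hu Kuo Ting. On the amount of information. \emph{Theory of Probability and its Applications} 7 (1962), 439--447.

\bibitem{Kirkwood} J. G. Kirkwood. Statistical mechanics of fluid mixtures. \emph{Journal of Chemical Physics} 3 (1935), 300--313.

\bibitem{Li} C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. \emph{IEEE Transactions on Information Theory} 69 (2023).

\bibitem{Matsuda} H. Matsuda. Physical nature of higher-order mutual information: intrinsic correlations and frustration. \emph{Physical Review E} 62 (2000), 3096--3102.

\bibitem{McGill} W. J. McGill. Multivariate information transmission. \emph{Psychometrika} 19 (1954), 97--116.

\bibitem{NG} R. E. Nettleton and M. S. Green. Expression in terms of molecular distribution functions for the entropy density in an infinite system. \emph{Journal of Chemical Physics} 29 (1958), 1365--1370.

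\bibitem{Pearl} J. Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem{RBG} L. R\'onyai, L. Babai and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{Journal of the American Mathematical Society} 14 (2001), 717--735.

\bibitem{Yeung} R. W. Yeung. A new outlook on Shannon's information measures. \emph{IEEE Transactions on Information Theory} 37 (1991), 466--474.

\bibitem{MRF} R. W. Yeung, A. Al-Bashabsheh, C. Chen, Q. Chen and P. Moulin. On information-theoretic characterizations of Markov random fields and subfields. \emph{IEEE Transactions on Information Theory} 65 (2019). Theorem numbers refer to arXiv:1608.03697.

\bibitem{ZY} Z. Zhang and R. W. Yeung. A non-Shannon-type conditional inequality of information quantities. \emph{IEEE Transactions on Information Theory} 43 (1997), 1982--1986.

\end{thebibliography}

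\end{document}
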